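# A Sharp Sample Size Threshold for Tensor-Train Completion by Riemannian Optimization without Trimming

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian gradient descent (RGrad) is a standard method for completing tensors of low tensor train (TT) rank. Cai, Li and Xia proved that, given about $d^{m/2}$ random entries of an order-$m$ tensor of side $d$, it converges from every incoherent start within a constant relative distance of the target. Their iteration trims large entries, a step they regard as a device of the proof. We determine when this step can be dropped. For fixed order, rank, condition number, spikiness and step size, the threshold is
$$n=d^{\,1+1/(\log_2\log\log d\,\pm\, O(1))}$$
observed entries. Above it, untrimmed RGrad converges linearly from all incoherent warm starts. Below it, even for the all-ones tensor, there is a start with entries $\pm1$ and vanishing relative error from which the iterates diverge to infinity, while the trimmed iterates converge. Hence the local theorem of Cai, Li and Xia survives the removal of trimming for every $m\ge3$, with far fewer samples, and becomes false for $m=2$.

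## 1. Introduction

In tensor completion one sees a few entries of a large array and must infer the others from a low-rank model. The TT format (Oseledets, 2011) suits this task because its number of parameters is linear in the order. Tensors of a given TT rank form a manifold, so the squared error on the observed entries can be minimized by RGrad (Steinlechner, 2016).

The observed entries represent this error faithfully only while the iterates stay incoherent. One line of analysis enforces incoherence by a penalty or a projection (Keshavan et al., 2010; Sun and Luo, 2016). Cai, Li and Xia (2022), cited below as CLX, trim the entries before every retraction. Their Lemma 5 then gives linear convergence from every incoherent start in a ball of constant relative radius. They observe that trimming has almost no numerical effect, and they raise the possibility of proving that incoherence persists without it. The question also matters computationally, since trimming requires forming the full tensor.

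Two kinds of guarantees are known without such a safeguard. The first confines the start to a shrinking ball. Up to logarithms, its relative radius is $\sqrt n/d$ for matrices (Wei et al., 2020) and $n/d^m$ for tensor trains (Budzinskiy and Zamarashkin, 2023). The second follows the trajectory from one specially constructed start, typically by a leave-one-out argument (Ma et al., 2020; Ding and Chen, 2020; Wang et al., 2023; see also Cai, Lu and You, 2026). Neither kind decides whether the guarantee of CLX holds without trimming.

### 1.1 Our Contributions

We find the sample size at which it does. The main result is a counterexample below this size, for every order and every fixed step size. The target has rank one and the start is perfectly incoherent. A pattern of sign errors creates a cascade in the hypergraph of observed entries, in which each layer squares the logarithm of the error of the layer before it.

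We then prove a matching upper bound for all fixed TT ranks. It shows that no start produces a faster cascade. To our knowledge, it is the first guarantee for untrimmed RGrad that covers all incoherent starts in a ball of constant radius. Table 1 compares the results.

| Work | Trimming | Starts covered | Samples, up to logarithms |
|---|---|---|---|
| Wei et al., $m=2$ | no | radius $\sqrt n/d$ | $d$ |
| Budzinskiy and Zamarashkin | no | radius $n/d^m$ | $d$ |
| Wang et al., Tucker, $m=3$ | no | one spectral start | $d^{3/2}$ |
| CLX | yes | incoherent, constant radius | $d^{m/2}$ |
| **This paper** | no | incoherent, constant radius | $d^{1+1/(\log_2\log\log d\pm O(1))}$, sharp |

*Table 1: Local guarantees for RGrad. The first two rows use a line search, and the others use a fixed step.*

Three of our tools have familiar ancestors. Shrinking a set of bad vertices by expansion is as in Sipser and Spielman (1996) and Alon and Kahale (1997). Splitting vectors into light and heavy parts goes back to Friedman et al. (1989). Averaging a logarithm over a parameter to exclude cancellation is in the spirit of Herman (1983).

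### 1.2 Organization of the Paper

Section 2 recalls the TT format and Section 3 describes the algorithm. Section 4 states the main theorem and derives it from five lemmas. These are proved in Appendix A, using the technical lemmas of Appendix B.

### 1.3 Notations

Tensors have size $d\times\cdots\times d$ and order $m\geq 2$. We put
$$k=n/d,\qquad \ell=\log_2\log\log d .$$
The symbol $\mathbb E$ averages over a uniform index in $[d]^m$. For a scalar-, vector- or matrix-valued function $f$ of the index, $|f|$ is the Euclidean norm of its value and $\|f\|=(\mathbb E|f|^2)^{1/2}$. Thus $\|\mathcal T\|=d^{-m/2}\|\mathcal T\|_{\rm F}$, and singular values are scaled in the same way. The unnormalized Euclidean norm is $\|\cdot\|_{\ell_2}$.

A *vertex* is a pair $v=(i,x)\in[m]\times[d]$, and $i$ is its mode. An index $\omega$ contains the $m$ vertices $(i,\omega_i)$. The multiset of samples containing $v$ is $\Omega_v$.

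The constants $C,c>0$, and those in $O(\cdot)$, depend only on the fixed parameters $m,\bar r,\kappa_0,\nu,\eta$ introduced below. We take $d$ sufficiently large throughout.

## 2. Preliminaries of TT-format Tensors

*TT-format.* The separation $\mathcal T^{\langle i\rangle}$ is $\mathcal T$ reshaped into a $d^i\times d^{m-i}$ matrix. The ranks $\boldsymbol r=(r_1,\dots,r_{m-1})$ of the separations form the TT rank, and $\bar r=\max_i r_i$. A left orthogonal decomposition is
$$\mathcal T(x_1,\dots,x_m)=U_1(x_1)\cdots U_m(x_m),\qquad \mathbb E\,U_i^\top U_i=I\quad(i<m).$$
Write $A_i=U_1\cdots U_{i-1}$, $B_i=U_{i+1}\cdots U_m$ and $\Gamma_i=\mathbb E B_iB_i^\top$. Then $\mathbb EA_i^\top A_i=I$. For $i<m$, the eigenvalues of $\Gamma_i$ are the squared nonzero singular values of $\mathcal T^{\langle i\rangle}$. For $v=(i,x)$ put $U_v=U_i(x)$, so that
$$\mathbb E[\mathcal T^2\mid x_i=x]=\operatorname{tr}(U_v\Gamma_iU_v^\top).\tag{1}$$

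*Condition number and incoherence.* The condition number is the ratio of the largest to the smallest nonzero singular value, over all separations. The spikiness is $\|\mathcal T\|_\infty/\|\mathcal T\|$. The incoherence $\mathsf{Incoh}(\mathcal T)$ is the largest row norm of $\sqrt{p/r_i}\,V$, over the matrices $V\in\mathbb R^{p\times r_i}$ of left or right singular vectors of the separations.

The target $\mathcal T^*$ has TT rank $\boldsymbol r$, condition number at most $\kappa_0$, spikiness at most $\nu$, and least nonzero singular value $\underline\sigma$. We normalize $\|\mathcal T^*\|=1$. Then $c\le\underline\sigma\le1$, and $|U_v^*|\le C$ by (1).

*Alignment.* Let $\mathcal T$ have TT rank $\boldsymbol r$ and $\epsilon=\|\mathcal T-\mathcal T^*\|\le\underline\sigma/2$. By Lemma 9 it has a left orthogonal decomposition with
$$\|A_i-A_i^*\|+\|U_i-U_i^*\|+\|B_i-B_i^*\|\le C\epsilon .\tag{2}$$
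We use such a decomposition and write $\Delta_i=U_i-U_i^*$ and $\delta_v=|\Delta_v|$.

*Tangent space.* For a tensor $\mathcal Z$, let $G_i(x)=\mathbb E[\mathcal ZA_i^\top B_i^\top\mid x_i=x]$. The projection onto the tangent space $\mathbb T$ at $\mathcal T$ is (Lubich et al., 2015; CLX, Section 4.3)
$$\mathcal P_{\mathbb T}\mathcal Z=\sum_{i=1}^mA_iX_iB_i,\qquad X_i=(G_i-U_i\,\mathbb EU_i^\top G_i)\Gamma_i^{-1}\ \ (i<m),\qquad X_m=G_m.\tag{3}$$

*TTSVD.* Given $\mathcal W$, let $\hat P_0=I$. Let $\hat P_i$ project the first $i$ modes onto the top $r_i$ left singular vectors of $(\hat P_{i-1}\mathcal W)^{\langle i\rangle}$. Then $\mathsf{SVD}^{\sf tt}_{\boldsymbol r}(\mathcal W)=\hat P_{m-1}\mathcal W$.

The following bounds remove the factors of $m$ from Lemmas 26 and 27 of CLX. They are proved in Appendix B.

**Lemma 1.** *(i) If $\mathcal T$ has TT rank $\boldsymbol r$, then $\|\mathcal P_{\mathbb T}^\perp\mathcal T^*\|\le\|\mathcal T-\mathcal T^*\|^2/\underline\sigma$.*

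*(ii) If $\|\mathcal D\|\le\underline\sigma/4$, then*
$$\|\mathsf{SVD}^{\sf tt}_{\boldsymbol r}(\mathcal T^*+\mathcal D)-\mathcal T^*\|^2\le\frac{\|\mathcal D\|^2}{1-4\|\mathcal D\|^2/\underline\sigma^2}.$$

## 3. Riemannian Gradient Descent with and without Trimming

As in CLX, $\Omega$ consists of $n$ independent uniform indices, and $\mathcal P_\Omega$ multiplies each entry by its multiplicity in $\Omega$. Fix a step size $\eta\in(0,1)$; CLX take $\eta=0.12$. *Untrimmed RGrad* is
$$\mathcal W_t=\mathcal T_t-\eta\,\frac{d^m}{n}\,\mathcal P_{\mathbb T_t}\mathcal P_\Omega(\mathcal T_t-\mathcal T^*),\qquad \mathcal T_{t+1}=\mathsf{SVD}^{\sf tt}_{\boldsymbol r}(\mathcal W_t).$$
*Trimmed RGrad* clips the entries of $\mathcal W_t$ at $\pm\frac{10}9\nu\|\mathcal W_t\|$ before the TTSVD.

A *warm start* is a tensor $\mathcal T_0$ of TT rank $\boldsymbol r$ with
$$\|\mathcal T_0-\mathcal T^*\|\le\sqrt\eta\,\underline\sigma/10,\qquad \mathsf{Incoh}(\mathcal T_0)\le2\kappa_0^2\nu .$$
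For $\eta=0.12$ this includes every start allowed by Lemma 5 of CLX. A warm start may depend on $\Omega$. The same is true in CLX, whose initialization uses the same samples as the iteration.

## 4. Convergence, Divergence and the Sharp Threshold

**Theorem 2.** *There is a constant $C_0$ such that the following hold for $n\ge d\log^4d$.*

*(a) Suppose $n\ge d^{1+1/(\ell-C_0)}$. With probability at least $1-d^{-10}$, untrimmed RGrad satisfies, for all warm starts and all $t$,*
$$\|\mathcal T_{t+1}-\mathcal T^*\|\le(1-\eta/2)\|\mathcal T_t-\mathcal T^*\|.$$

*(b) Suppose $n\le d^{1+1/(\ell+C_0)}$, and let $\mathcal T^*$ be the all-ones tensor. With probability $1-o(1)$ there is a rank-one $\mathcal T_0$ with entries $\pm1$ and $\|\mathcal T_0-\mathcal T^*\|\le d/n$ from which untrimmed RGrad satisfies $\|\mathcal T_t\|\to\infty$.*

*(c) Trimmed RGrad satisfies the conclusion of (a) with no further condition on $n$.*

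The start in (b) has incoherence $1$ and meets every hypothesis of Lemma 5 of CLX. For $m=2$ that lemma asks for $n\ge Cd\log^8d$, so it is false without trimming. For $m\ge3$ it asks for more than $d^{3/2}$ samples, so by (a) it is true without trimming.

The theorem has three limitations. First, it is asymptotic in $d$ with the other parameters fixed, and the triple logarithm will not be visible in experiments. Second, it concerns fixed steps and worst-case starts, so (b) does not say that a spectral start fails. Third, it is local, and does not lower the number of samples needed to find a warm start.

### 4.1 Local Convergence without Trimming

Let $\mathcal E$ be the event of Lemma 8, which has probability at least $1-d^{-10}$. A prime marks a quantity after one step.

**Lemma 3.** *Assume $\mathcal E$ and $k\geq\log^4 d$. Let $\mathcal T$ have TT rank $\boldsymbol r$, with $\epsilon=\|\mathcal T-\mathcal T^*\|\le\sqrt\eta\,\underline\sigma/10$ and $1+\max_v\delta_v\le k^{1/(24m)}$. Then $\epsilon'\le(1-\eta/2)\epsilon$, with or without trimming. With trimming, also $\max_v\delta'_v\le C$.*

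**Lemma 4.** *Assume $\mathcal E$ and $\log d/\log k\le\ell-C_0$. From any warm start, all untrimmed iterates satisfy $\max_v\delta_v\le\exp((\log d)^{1/3})$.*

The reason for Lemma 4 is as follows. An error of size $e^a$ needs $O(a)$ steps to decay. Meanwhile it multiplies the errors at neighbouring vertices by $e^{O(a)}$ per step, so these reach at most $e^{O(a^2)}$. By expansion, the affected set shrinks by a factor close to $k$ at each such stage. There are therefore only about $\log d/\log k$ stages.

If $n\ge d^{1+c}$, the number of stages is bounded and the proof gives $\max_v\delta_v=O(1)$. The iterates then stay incoherent automatically, as CLX suspected.

### 4.2 Construction of a Divergent Warm Start

Let $\mathcal T^*$ be all ones. Suppose a fraction $\phi$ of the samples at a vertex have one other vertex of value $w(t)$, and all remaining neighbours have value $1$. The value of the vertex then approximately follows
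$$\tilde w(t+1)=p_t\,\tilde w(t)+\eta\big(\phi w(t)+1-\phi\big),\qquad p_t=1-\eta\big(\phi w(t)^2+1-\phi\big).\tag{4}$$
We call a solution with $\tilde w(0)=\pm1$ a *successor* of $w$ with fraction $\phi\in[0,1]$. A *chain* is a list $w_0\equiv1,w_1,\dots,w_L$ in which $w_j$ is a successor of $w_{j-1}$ with fraction $\phi_j$. The value of $\phi_1$ is immaterial, and we set $\phi_0=\phi_1=0$. For $\beta\in[0,1]$ define
$$S_t(w,\beta)=\sum_{s<t}\log\big(1+\beta(w(s)-1)^2\big).$$

**Lemma 5.** *Let $k\to\infty$, $Z\asymp(\log k)^{0.55}$, $z=e^Z$ and $H=\frac{\log k}{2m-2}+\frac32Z$. There are a chain with $L\le\log_2\log\log k+C$, a number $\beta=z^{-o(1)}$ in $[\phi_L,1]$, and times*
$$t_0=O(\sqrt Z),\qquad t_*=(1+o(1))\frac{\log k}{(4m-4)Z},$$
*such that, with $y=w_{L-1}$:*

1. *$|w_j(t)-1|\le e^{C\sqrt Z-\eta t/4}$ for all $t$ and $j\le L-2$;*
2. *$|y(t)|\le z^{1+o(1)}$ for $t\le t_*$, and $|y(t)|=z^{1+o(1)}$ for $t_0\le t\le t_*$;*
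3. *$S_{t_*}(y,\beta)=H$ and $\log|w_L(t_*)|\ge H-Ct_*$.*

The next lemma places a chain inside the sample. Let $\mu=2$ if $m=2$, and $\mu=1$ otherwise. The repeated sample for $m=2$ is used only to break a tie in Lemma 11.

**Lemma 6.** *Fix a chain with $L\ge2$, $k\ge\log^4d$ and $k^{L+3}\le d$. With probability $1-o(1)$ the vertices can be given levels in $\{0,\dots,L\}$ as follows.*

1. *The vertices of level $L$, called roots, are the vertices $o_1,\dots,o_m$ of an index $\omega^\circ$ sampled exactly $\mu$ times. Every other sample contains at most one root. Every non-root lies in at most one sample containing a root.*
2. *At most $mk$ vertices have level $L-1$, and at most $2mk^{L-1}$ have positive level.*
3. *Let $v$ have level $j$. In $\phi_jk+O(k^{2/3})$ samples of $\Omega_v$, one other vertex has level $j-1$ and the rest have level $0$. In $(1-\phi_j)k+O(k^{2/3})$ further samples, all other vertices have level $0$. Only $O(k^{2/3})$ samples, called irregular, remain.*

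**Lemma 7.** *Assume $\mathcal E$ and $\log^4d\le k\le d^{o(1)}$, and let $q=2m-1$. Choose an integer $J$ and $Z\in[(\log k)^{0.55},q(\log k)^{0.55}]$ with $\frac32q^JZ=\frac13\log d$. Take the chain of Lemma 5, suppose $k^{L+3}\le d$, and take levels as in Lemma 6. Give each vertex $v$ of level $j$ the value $u_v=w_j(0)$. Then untrimmed RGrad from $\mathcal T_0=u_1\otimes\cdots\otimes u_m$ satisfies $\|\mathcal T_t\|\to\infty$.*

**Proof of Theorem 2.** A warm start has bounded entries, so $\max_v\delta_v\le C$ by (1). Part (c) follows from Lemma 3 by induction, and (a) follows from Lemmas 3 and 4.

In (b) we have $k^{\ell+C_0}\le d$. Hence $k=d^{o(1)}$, and $k^{L+3}\le d$ for large $C_0$, so Lemma 7 applies. Its start differs from $\mathcal T^*$ on at most a fraction $2mk^{L-1}/d$ of the entries. Therefore $\|\mathcal T_0-\mathcal T^*\|\le(k^L/d)^{1/2}\le1/k$. ∎

When $k$ is polylogarithmic, the last bound is $d^{-1/2+o(1)}$. For matrices this is within a factor $d^{o(1)}$ of the radius $\sqrt n/d$ that CLX set out to enlarge.

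## References

- N. Alon and N. Kahale. A spectral technique for coloring random 3-colorable graphs. *SIAM J. Comput.*, 1997.
- S. Budzinskiy and N. Zamarashkin. Tensor train completion: local recovery guarantees via Riemannian optimization. *Numer. Linear Algebra Appl.*, 2023. arXiv:2110.03975.
- J.-F. Cai, J. Li and D. Xia. Provable tensor-train format tensor completion by Riemannian optimization. *JMLR*, 2022. arXiv:2108.12163.
- J.-F. Cai, X. Lu and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.
- L. Ding and Y. Chen. Leave-one-out approach for matrix completion: primal and dual analysis. *IEEE Trans. Inf. Theory*, 2020.
- J. Friedman, J. Kahn and E. Szemerédi. On the second eigenvalue in random regular graphs. *STOC*, 1989.
- M. Herman. Une méthode pour minorer les exposants de Lyapounov. *Comment. Math. Helv.*, 1983.
- R. Keshavan, A. Montanari and S. Oh. Matrix completion from a few entries. *IEEE Trans. Inf. Theory*, 2010.
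- C. Lubich, I. Oseledets and B. Vandereycken. Time integration of tensor trains. *SIAM J. Numer. Anal.*, 2015.
- C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.
- I. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 2011.
- M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 1996.
- M. Steinlechner. Riemannian optimization for high-dimensional tensor completion. *SIAM J. Sci. Comput.*, 2016.
- R. Sun and Z.-Q. Luo. Guaranteed matrix completion via non-convex factorization. *IEEE Trans. Inf. Theory*, 2016.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- H. Wang, J. Chen and K. Wei. Implicit regularization and entrywise convergence of Riemannian optimization for low Tucker-rank tensor completion. *JMLR*, 2023. arXiv:2108.07899.
- K. Wei, J.-F. Cai, T. Chan and S. Leung. Guarantees of Riemannian optimization for low rank matrix completion. *Inverse Probl. Imaging*, 2020.

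## Appendix A. Proofs of Main Lemmas

### A.1 Proof of Lemma 3

Let $\Phi_i=(\mathcal T-\mathcal T^*)A_i^\top B_i^\top$. For $v=(i,x)$ put
$$G_v=\frac1k\sum_{\omega\in\Omega_v}\Phi_i(\omega),\qquad \bar G_v=\mathbb E[\Phi_i\mid x_i=x].$$
These are the quantities in (3) for $\frac{d^m}n\mathcal P_\Omega(\mathcal T-\mathcal T^*)$ and for $\mathcal T-\mathcal T^*$, respectively. Substituting $U_l=U_l^*+\Delta_l$ gives
$$\Phi_i=A_i^{*\top}A_i^*\,\Delta_i\,B_i^*B_i^{*\top}+\text{remainder}.\tag{5}$$
Each entry of the remainder is a sum of $O(1)$ monomials in entries of the $U_l^*$ and $\Delta_l$. Each monomial has one factor from mode $i$ and two from every other mode. At least one factor comes from some $\Delta_j$ with $j\ne i$.

Apply Lemma 8(iii) to the first term of (5). Test each monomial against a function of $x_i$ of unit norm, and apply Lemma 8(ii) with the modes $i,j$. With $M=1+\max_v\delta_v$, this and (2) give
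$$\|G_i-\bar G_i\|\le CM^{2m}k^{-1/6}\epsilon\le Ck^{-1/12}\epsilon.\tag{6}$$
By (3), up to an error of norm $o(\epsilon)$,
$$\mathcal W-\mathcal T^*=(1-\eta)(\mathcal T-\mathcal T^*)-\eta\,\mathcal P_{\mathbb T}^\perp\mathcal T^*.$$
Lemma 1(i) now gives $\|\mathcal W-\mathcal T^*\|\le(1-3\eta/4)\epsilon$. In particular $\|\mathcal W\|\ge0.9$. So the clipping level is at least $\|\mathcal T^*\|_\infty$, and trimming cannot increase the error. By Lemma 1(ii),
$$\epsilon'\le(1-\eta/25)^{-1/2}(1-3\eta/4)\epsilon\le(1-\eta/2)\epsilon.$$
A trimmed tensor has bounded entries, so Lemma 9(ii) gives $|U_v'|\le C$ in that case. ∎

### A.2 Proof of Lemma 4

*Step 1: the update of one vertex.* Assume the hypotheses of Lemma 3. By (6), $\|G_j\|+\|X_j\|\le C\epsilon$ for all $j$. By (3), the slice of $\mathcal W$ at $v=(i,x)$ is therefore
$$A_i(U_v-\eta X_v)B_i+\tilde AU_vB_i+A_iU_v\tilde B,$$
where $\|\tilde A\|+\|\tilde B\|\le C\epsilon$ and $X_v=G_v\Gamma_i^{-1}+O(\epsilon|U_v|)$.

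In Lemma 9(ii), the functions $A_i'-A_i$, $\mathcal W-\mathcal T$ and $Y_i-B_i$ have norm $O(\epsilon)$. Hence so does $K_i-\Gamma_i^{-1}B_i$. It follows that
$$U_v'=U_v-\eta G_v\Gamma_i^{-1}+O\big(\epsilon(|U_v|+|G_v|)\big).\tag{7}$$

Call $v$ *typical* if $|G_v-\bar G_v|\le\epsilon$. By (6), at most $Ck^{-1/6}d$ vertices are atypical. We have
$$\bar G_v=U_v\Gamma_i-\mathbb E[A_i^\top A_i^*]\,U_v^*\,\mathbb E[B_i^*B_i^\top]=\Delta_v\Gamma_i+O(\epsilon).$$
So a typical vertex satisfies
$$\delta_v'\le(1-\eta)\delta_v+C\epsilon(1+\delta_v).\tag{8}$$

For an arbitrary vertex, put
$$\psi_v=\frac1k\sum_{\omega\in\Omega_v}\ \sum_{v'\in\omega\setminus v}\big(\delta_{v'}+\delta_{v'}^{2m}\big).$$
By (5) and Lemma 8(iii), $G_v=\Delta_v\Gamma_i^*+O\big((k^{-1/3}+\psi_v)(1+\delta_v)\big)$. Then (7) gives
$$\delta_v'\le(1-\eta)\delta_v+C(\epsilon+k^{-1/3}+\psi_v)(1+\delta_v).\tag{9}$$

*Step 2: bad sets.* Let $\bar M=\exp((\log d)^{1/3})$ and $\theta=\exp(-\sqrt{\log d})$. Note that $\log k\ge\log d/\ell$. We argue by induction on $t$, assuming $\delta_v(s)\le\bar M$ for all $v$ and $s<t$.

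Lemma 3 gives $\epsilon_s\le e^{-\eta s/2}$ for $s\le t$. If $t\ge(2/\eta)\log d$, then $\delta_v(t)\le C\sqrt d\,\epsilon_t\le1$ by (2). We may thus assume $t\le C\log d$.

Let $\mathbb B_0$ consist of the vertices that are atypical at some time $s<t$. Then $|\mathbb B_0|\le\theta^2d$. Let $\mathbb B_{j+1}$ consist of the vertices $v$ for which more than $\theta k$ samples of $\Omega_v$ contain a vertex of $\mathbb B_j\setminus\{v\}$.

Suppose $\varrho=|\mathbb B_j|/d\le\theta^2$, and let $\varrho'$ be the density of $\mathbb B_{j+1}$ in one mode. Lemma 8(i), applied to indicator functions, gives
$$\theta\varrho'\le m\varrho\varrho'+C\sqrt{\varrho\varrho'\log d/k}.$$
Hence $|\mathbb B_{j+1}|\le|\mathbb B_j|/(k\theta^3)$. For $J=\lceil\log d/\log k\rceil+1$ we get $|\mathbb B_J|\le k^{-1}\theta^{-3J}<1$. So $\mathbb B_J$ is empty.

*Step 3: the squaring recursion.* Let $a_0$ and $C_1$ be large constants, and set $a_{j+1}=C_1a_j^2$. Since $2^J\le2^{2-C_0}\log\log d$, for large $C_0$ we have
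$$a_J\le(C_1a_0)^{2^J}\le(\log d)^{1/4}.$$
We claim that, for $j\le J$,
$$\delta_v(s)\le y_j(s):=e^{a_j}\big(e^{-\eta s/4}+\sqrt\theta\big)\qquad(v\notin\mathbb B_j,\ s\le t).\tag{10}$$

A recursion $\delta(s+1)\le(1-\eta)\delta(s)+f_s(1+\delta(s))$ with $f_s\ge0$ implies, for $s\le t$,
$$\delta(s)\le\prod_{s'<t}\Big(1+\frac{f_{s'}}{1-\eta}\Big)\cdot\Big[(1-\eta)^s\delta(0)+\sum_{s'<s}(1-\eta)^{s-1-s'}f_{s'}\Big].\tag{11}$$
Together with (8) and $\delta_v(0)\le C$, this proves (10) for $j=0$.

Assume (10) for $j$, and let $v\notin\mathbb B_{j+1}$. Then $\psi_v\le C(y_j+y_j^{2m}+\theta\bar M^{2m})$. By (9) we may take $f_s=C(y_j(s)+y_j(s)^{2m})$. The logarithm of the product in (11) is at most
$$C\sum_{s\ge0}\log\big(1+e^{a_j-\eta s/4}\big)+Ct\,e^{a_j}\sqrt\theta\le Ca_j^2 .$$
The bracket in (11) is at most $Ce^{2ma_j}(e^{-\eta s/4}+\sqrt\theta)$. This proves (10) for $j+1$.

Taking $j=J$ gives $\delta_v(t)\le2e^{a_J}\le\bar M$ for every $v$, which completes the induction. ∎

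### A.3 Proof of Lemma 5

*Step 1: one successor.* Let $a(w)$ be the least $a\ge1$ such that $|w(t)-1|\le e^{a-\eta t/4}$ for all $t$. There is a time $t_0(w)\asymp a(w)$ such that, for all $\phi$ and all $t\ge t_0(w)$,
$$|w(t)-1|\le e^{-\eta(t-t_0(w))/4},\qquad (1-\eta)/2\le p_t\le1-\eta/2 .\tag{12}$$
In particular $S_\infty(w,\beta)-S_{t_0(w)}(w,\beta)\le C$.

Let $\phi\le\beta$. One step of (4) multiplies $1+|\tilde w|$ by at most $C(1+\beta(w-1)^2)$. Hence
$$\log(1+|\tilde w(t)|)\le S_t(w,\beta)+C(t+1).\tag{13}$$
We also have $\tilde w(t+1)-1=p_t(\tilde w(t)-1)-\eta\phi\,w(t)(w(t)-1)$. Using (13) up to time $t_0(w)$ and (12) afterwards, we obtain
$$a(\tilde w)\le S_\infty(w,\beta)+Ca(w).\tag{14}$$

For a lower bound, let $\tilde w^\pm$ be the successors starting at $\pm1$. Their difference at time $t$ is $2\prod_{s<t}p_s$. By homogeneity and continuity,
$$\int_0^1\log|b-xb'|\,dx\ge\log(|b|+|b'|)-C\qquad\text{for all real }b,b'.$$
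Apply this to $p_s=1-\eta-\eta\phi(w(s)^2-1)$. Averaging over $\phi\in[0,\beta]$ gives
$$\frac1\beta\int_0^\beta\log\max_\pm|\tilde w^\pm(t)|\,d\phi\ge S_t(w,\beta)-Ct.\tag{15}$$

Now suppose $S_t(w,\beta)\ge\tau\ge C't$, with $t\ge1$ and $C'$ large. The right side of (15) is at least $\tau/2$ at each time in $[t,\tau/(2C)]$. Sum over these times and use $1+(x-1)^2\ge|x|/2$. Some successor with $\phi\le\beta$ then satisfies
$$S_{\lceil\tau\rceil}(\tilde w,1)\ge c_1\tau^2.\tag{16}$$

*Step 2: starting from signs.* Take $t_1$ successors in a row with fraction $1$ and initial value $-1$. By induction, the $j$-th equals $-1$ at all times $t<j$.

Next take a successor with fraction $(1-\delta)/2$, where $\delta>0$ is small. For $t<t_1$ it obeys $w(t+1)=(1-\eta)w(t)+\eta\delta$, a recursion with limit $\delta$. Then take a successor $w$ of this sequence with fraction $1$. Up to time $t_1$ it agrees with a sequence that is independent of $t_1$ and tends to $1/\delta$. Thus
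$$S_{t_1}(w,1)/t_1\to\log\big(1+(1/\delta-1)^2\big)\qquad(t_1\to\infty).$$

For small $\delta$ and large $t_1$, we can therefore apply (16) repeatedly with $\beta=1$. This gives an infinite chain along which $S_\infty(w_j,1)$ grows doubly exponentially. If the ratios $S_\infty(w_j,1)/a(w_j)$ were bounded, (14) would allow only exponential growth. So these ratios are unbounded.

*Step 3: squaring.* Put $c_2=c_1/4$. Call $w$ a *$\tau$-pulse* if $a(w)\le2\tau$ and $S_\infty(w,1)\ge c_2\tau^2$.

Suppose $C_2a(w)\le\tau\le S_\infty(w,1)$, with $C_2$ large. Choose $\beta$ with $S_\infty(w,\beta)=\tau$, so that $S_{t_0(w)}(w,\beta)\ge\tau/2$. By (14) and (16), some successor of $w$ is a $\tau$-pulse.

By Step 2, a chain of constant length thus ends in a $\tau_0$-pulse with $c_2\tau_0\ge4C_2^2$. Moreover, a $\tau$-pulse can be followed by a $\tau'$-pulse for every $\tau'\in[2C_2\tau,c_2\tau^2]$. After $j\ge1$ further steps we can reach every $\tau$ in
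$$\big[(2C_2)^j\tau_0,\ (c_2\tau_0)^{2^j}/c_2\big].$$
Consecutive intervals overlap. So for every large $\tau$, some chain of length at most $\log_2\log\tau+C$ ends in a $\tau$-pulse, and all its members have $a\le2\tau$.

*Step 4: the last two members.* Take $\tau=\sqrt{Z/c_2}$, call the pulse $w_{L-2}$, and put $t_0=t_0(w_{L-2})$. This gives property 1 and the bound on $L$.

Choose $\beta'$ with $S_\infty(w_{L-2},\beta')=Z$. By (15), some successor $y$ with fraction at most $\beta'$ has $\log|y(t_0)|\ge Z-O(\sqrt Z)$. By (12), $|y|$ afterwards loses at most a constant factor per step while it is large. Since $\log k/Z=o(Z)$, this and (13) give the estimates of property 2 up to time $\log k/Z$.

Consequently $S_{t_0}(y,1)=O(Z^{3/2})=o(\log k)$, and each later term up to that time equals $(2+o(1))Z$. Let $t_*$ be the first time with $S_{t_*}(y,1)\ge H$. It has the stated size, and $S_{t_*}(y,1)\le H+3Z$.

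Choose $\beta$ with $S_{t_*}(y,\beta)=H$. If $\beta\le z^{-c}$ for a fixed $c>0$, then each of $t_*-t_0\to\infty$ terms would lose a constant multiple of $Z$, which is impossible. So $\beta=z^{-o(1)}$. Finally, (15) provides $w_L$ with property 3. ∎

### A.4 Proof of Lemma 6

Fix $\mu$ positions in the sample, and condition on their all being equal to $\omega^\circ$. The other samples remain independent and uniform.

Starting with the roots, process the vertices of positive level in breadth-first order. To process $v$, reveal one by one the unrevealed samples containing it. Call such a sample *fresh* if none of its other vertices has been seen before. If $v$ has level $j\ge2$, select $\lfloor\phi_jk\rfloor$ of its fresh samples, or all of them if there are fewer. In each selected sample give one other vertex level $j-1$. Vertices that never receive a level have level $0$.

Stop if a vertex has more than $2k$ samples. This does not happen on $\mathcal E$. Property 2 holds by construction, and at most $d/k$ samples and vertices are ever seen.

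Given the past, the other coordinates of a newly revealed sample are independent and uniform on the unprocessed vertices of their modes. So the sample fails to be fresh with probability at most $2m/k$, and it hits a given other vertex with probability at most $2/d$. By binomial tail bounds, with probability $1-d^{-\omega(1)}$:

- each processed vertex reveals at most $\log d$ samples that are not fresh;
- each vertex is hit by at most $\log d$ samples revealed at other vertices.

Every sample containing a vertex of positive level is revealed. A non-root can receive a positive level only from the sample in which it first appears. Together with $|\Omega_v|=k+O(k^{2/3})$, these facts give property 3.

The $O(k)$ samples revealed at the roots are all fresh, except with probability $O(k^2/d)$. This gives property 1.

For $m\ge3$, let $\omega^\circ$ be the first sample. For $m=2$, some two samples coincide with probability at least $1-e^{-n(n-1)/(2d^2)}=1-o(1)$. The probability that the construction fails for some coinciding pair is at most $\mathbb P(\mathcal E^c)+n^2d^{-2}\cdot O(k^2/d)=o(1)$. ∎

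### A.5 Proof of Lemma 7

We use the notation of Section B.3. Note that $z=k^{o(1)}$, $t_0=o(t_*)$ and $t_*=o(Z)$. For any vector $e$ indexed by the vertices,
$$\Big\|\Big(\frac1k\sum_{\omega\in\Omega_v}\sum_{v'\in\omega}e_{v'}\Big)_v\Big\|_{\ell_2}\le2m\|e\|_{\ell_2},\tag{17}$$
because the matrix involved is symmetric and nonnegative, with row sums at most $2m$.

*Step 1: the iterates follow the chain.* Put
$$\varepsilon_t=z^{-(t_*+1-t)/10},\qquad \Pi_t=\exp\big(S_t(y,\beta)+C(t+1)\big),$$
with $C$ as in (13). Then $1+|w_L(t)|\le\Pi_t$ and $\varepsilon_t\ge k^{-1/30}$. By Lemma 5, for $t<t_*$,
$$\Pi_t\le k^{1/(2m-2)}z^{3/2-(2-o(1))(t_*-t)}\le k^{1/(2m-2)}\varepsilon_t.\tag{18}$$
We prove by induction that, for $t\le t_*$ and $v$ of level $j$,
$$|u_v(t)-w_j(t)|\le\begin{cases}\varepsilon_t,&j\le L-2,\\ z\varepsilon_t,&j=L-1,\\ \sqrt{\varepsilon_t}\,\Pi_t,&j=L.\end{cases}\tag{19}$$

Assume (19) at a time $t<t_*$. Vertices of level at most $L-2$ have magnitude at most $z^{o(1)}$. Those of level $L-1$ have magnitude at most $z^{1+o(1)}$, and roots at most $2\Pi_t$.

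We first bound the irregular samples in $g_v$. Those with no root other than $v$ contribute $O(k^{-1/3}z^{2m})$. At most two contain such a root. If $v$ is a root or $m=2$, each contributes at most $(2\Pi_t)^{2m-2}/k\le C\varepsilon_t^2$, by (18). Otherwise each contributes at most $Ck^{-1/2}z^{2m}$. All these terms are $O(\varepsilon_t)$. The same holds for $h_v$, since $|\pi_v|\le1+\pi_v^2$.

Let $g=\phi_jw_{j-1}^2+1-\phi_j$ and $h=\phi_jw_{j-1}+1-\phi_j$, read as $g=h=1$ for $j=0$. Lemma 6 and (19) give
$$|g_v-g|+|h_v-h|\le\begin{cases}z^{o(1)}\varepsilon_t,&j<L,\\ z^{2+o(1)}\varepsilon_t\le\sqrt{\varepsilon_t}\,(1+\beta y(t)^2),&j=L.\end{cases}$$
The last inequality uses $\beta y(t)^2=z^{2+o(1)}$ for $t\ge t_0$, and $\varepsilon_t\le z^{-10}$ for $t<t_0$.

Next we bound $\varsigma$. Vertices of level $0$ contribute $z^{o(1)}\varepsilon_t$. The at most $d/k$ other non-roots contribute $O(z^2k^{-1/2})$, and the roots contribute $O(k/\sqrt d)$. So $\varsigma\le z^{o(1)}\varepsilon_t$. By Lemma 10(i) and (4),
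$$u_v'-w_j(t+1)=(1-\eta g)(u_v-w_j(t))-\eta(g_v-g)u_v+\eta(h_v-h)+O\big(\varsigma(|u_v|+|G_v|)\big).$$
In the three cases of (19), the right side is at most $z^{o(1)}\varepsilon_t$, $z^{1+o(1)}\varepsilon_t$ and $C\sqrt{\varepsilon_t}\,\Pi_{t+1}$, respectively. Since $\varepsilon_{t+1}=z^{1/10}\varepsilon_t$, the induction is complete.

*Step 2: the state at time $t_*$.* Both $|w_L(t_*)|$ and $\Pi_{t_*}$ equal $e^{H+o(Z)}$. So (19) gives $b_i=z^{3/2+o(1)}$. Non-roots have magnitude at most $z^{1+o(1)}$, so the roots are dominant.

Let $\alpha=\exp(-(\log d)^{0.1})$. We claim that
$$|u_v-1|\le\alpha+e_v\quad\text{for all }v,\qquad \|e\|_{\ell_2}\le\Xi,\tag{20}$$
for some $e\geq 0$ and some $\Xi$ with $\sqrt k\le\Xi\le d^{o(1)}$. Up to time $t_*$, all values have magnitude at most $k$.

Suppose $\log k\ge(\log d)^{1/3}$. Vertices of level at most $L-2$ satisfy
$$|u_v-1|\le e^{C\sqrt Z-\eta t_*/4}+z^{-1/10}\le\alpha .$$
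There are only $O(k)$ other vertices, so (20) holds.

Suppose instead $\log k<(\log d)^{1/3}$. By (17), $\|G\|_{\ell_2}\le k^C\|u-1\|_{\ell_2}$. Also $\varsigma\sqrt d\le\|u-1\|_{\ell_2}+\|G\|_{\ell_2}$. By Lemma 10(i), each step therefore multiplies $\|u-1\|_{\ell_2}$ by at most $k^C$. At time $t_*$ this norm is at most $k^{L+Ct_*}\le e^{C\log^2k}=d^{o(1)}$, and (20) holds again.

*Step 3: the roots grow to $d^{1/3}$.* Choose $F_0=o(Z)$ with $|\log b_i-\frac32Z|\le F_0$ at time $t_*$. For large constants $C_3,C_4$, set
$$F_{j+1}=qF_j+C_3,\qquad \bar b_j=\exp\big(q^j(\tfrac32Z+F_0+C_3)\big).$$
Since $J\le\log\log d$, we have $\bar b_J=d^{1/3+o(1)}$ and $C_4^J\alpha=o(1)$. We prove that at time $t_*+j$, for $j\le J$, the roots are dominant and
$$\big|\log b_i-\tfrac32q^jZ\big|\le F_j,\qquad \|e\|_{\ell_2}\le C_4^j\,\Xi\,\bar b_j,\quad\text{where }e_v=\big(|u_v-1|-C_4^j\alpha\big)_+ .\tag{21}$$

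Step 2 gives the case $j=0$. Assume the claim for some $j<J$. Then $b_i\le\bar b_j$, and non-roots have magnitude at most $\bar b_j/4$.

The quantity $(\mathcal T(\omega)-1)\pi_v(\omega)$ is a polynomial of degree $q$ in the numbers $u_{v'}-1$, $v'\in\omega$, with no constant term. If $\omega$ has no root, its magnitude is thus at most
$$C\sum_{v'\in\omega}\big(C_4^j\alpha+\bar b_j^{\,q-1}e_{v'}\big).$$
A sample with a root contributes at most $C\bar b_j^{\,q}$ to $G_v$ for a non-root $v$, and this concerns $O(k)$ vertices. A root has $|G_v|\le C\sqrt k\,\bar b_j^{\,q}$. By (17) and $\bar b_j^{\,q}=\bar b_{j+1}$,
$$|G_v|\le C\,C_4^j\alpha+f_v,\qquad \|f\|_{\ell_2}\le C\,C_4^j\,\Xi\,\bar b_{j+1}\le d^{1/3+o(1)},$$
where $C$ does not depend on $C_4$.

Hence $\varsigma\le C\,C_4^j\alpha=o(1)$, and Lemma 10(i) gives the second part of (21) for $j+1$. By Lemmas 10(i) and 11, the roots remain dominant and $|u'_{o_i}|\asymp g_{o_i}|u_{o_i}|$. The latter says that
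$$\log b_i'=\log b_i+2\sum_{l\ne i}\log b_l+O(1),$$
which gives the first part.

At time $t_*+J$ we therefore have $N_i=1+o(1)$ and $|u_{o_i}|=d^{1/3+o(1)}$.

*Step 4: divergence.* Define $\bar\rho_v=\max(\rho_v,d^{-0.3})$ at time $t_*+J$. In each mode, $\frac1d\sum_v\bar\rho_v^2\le2d^{-0.6}$. We show that the conditions
$$\rho_v\le\bar\rho_v\ \text{ for all }v,\qquad \|\mathcal T\|\ge1/2\tag{22}$$
persist from this time on.

They imply that the roots are dominant and that $u_{o_i}^2\ge d^{0.6}N_i/2$. Hence
$$\mathcal T(\omega^\circ)^2\ge cd^{1.2}\|\mathcal T\|^2,\qquad \eta_ig_{o_i}\ge cd^{0.6}/k,\qquad \zeta\le d^{-0.3}.$$
Using $x^2-x\ge(x^2-1)/2$ and $n=d^{1+o(1)}$, we get
$$-\gamma\ge\frac{\eta}{2\|\mathcal T\|^2}\Big(\frac{\mathcal T(\omega^\circ)^2}n-1\Big)\ge3 .$$
Lemma 10(ii) gives $\|\mathcal T'\|\ge2\|\mathcal T\|$, and Lemma 11 gives $\rho_v'\le\bar\rho_v$. So (22) holds forever, and the norm at least doubles at every step. ∎

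## Appendix B. Technical Lemmas

### B.1 Concentration Inequalities

**Lemma 8.** *Let $k\ge\log^4d$. With probability at least $1-d^{-10}$, the following hold for all modes $i\ne j$ and all functions $f_1,\dots,f_m$ on $[d]$.*

*(i)* $\ \big|\frac1n\sum_{\omega\in\Omega}f_i(\omega_i)f_j(\omega_j)-\mathbb Ef_i\,\mathbb Ef_j\big|\le C\sqrt{\log d/k}\ \|f_i\|\|f_j\|$.

*(ii)* $\ \big|\frac1n\sum_{\omega\in\Omega}\prod_lf_l(\omega_l)-\prod_l\mathbb Ef_l\big|\le Ck^{-1/6}\|f_i\|\|f_j\|\prod_{l\ne i,j}\|f_l\|_\infty$.

*(iii) Let $v$ be in mode $i$. Let $f$ be the constant $1$, or a product of two entries of $A_i^*$ and two entries of $B_i^*$. Then $\big|\frac1k\sum_{\omega\in\Omega_v}f(\omega)-\mathbb Ef\big|\le k^{-1/3}$.*

**Proof.** We use the matrix Bernstein inequality (Tropp, 2012). Let $M_s$ be independent centred $d\times d$ matrices of operator norm at most $b$. Suppose the expectations of $\sum M_sM_s^\top$ and $\sum M_s^\top M_s$ have operator norm at most $V$. Then $\|\sum M_s\|_{\rm op}\ge x$ has probability at most $2d\exp(-x^2/(2V+2bx/3))$.

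Apply this to the centred matrices $k^{-1}e_{\omega_i}e_{\omega_j}^\top$, for which $b,V=O(1/k)$. This gives (i). The scalar Bernstein inequality and a union bound give (iii), since $\sqrt{\log d/k}\le k^{-3/8}$.

For (ii), first let all $f_l$ take values $\pm1$. Hoeffding's inequality and a union bound over the $2^{md}$ choices bound the left side by $Ck^{-1/2}$. By multilinearity, the same bound holds for values in $[-1,1]$.

In general, normalize the norms on the right of (ii) to $1$. Split $f_i$ and $f_j$ into their parts of magnitude at most and above $K=k^{1/6}$. The two light parts together contribute $CK^2k^{-1/2}$. A heavy part has mean absolute value at most $1/K$. So by (i), applied to absolute values, the other terms contribute $O(1/K+\sqrt{\log d/k})$. ∎

### B.2 Lemmas Concerning TT Format

**Proof of Lemma 1.** (i) Let $P_i$ and $Q_i$ project onto the column and row spaces of $\mathcal T^{\langle i\rangle}$, with $P_0=I$. Define $Q_i^*$ likewise for $\mathcal T^*$. The projections $E_i=P_{i-1}-P_i$ are mutually orthogonal, and (3) says that
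$$\mathcal P_{\mathbb T}^\perp\mathcal T^*=\sum_{i<m}E_i\,\mathcal T^*(I-Q_i).$$
Since $\mathcal T(I-Q_i)=0$, we have $\|Q_i^*(I-Q_i)\|_{\rm op}\le\|\mathcal T-\mathcal T^*\|/\underline\sigma$. Since $E_i\mathcal T=0$, the $i$-th term has norm at most
$$\|E_i(\mathcal T^*-\mathcal T)\|\,\|\mathcal T-\mathcal T^*\|/\underline\sigma.$$
Summing the squares proves (i).

(ii) Let $\mathcal W=\mathcal T^*+\mathcal D$, $\hat E_i=\hat P_{i-1}-\hat P_i$ and $x=2\|\mathcal D\|/\underline\sigma$. We prove $\|\hat P_i\mathcal W-\mathcal T^*\|^2\le\|\mathcal D\|^2/(1-x^2)$ by induction on $i$.

The bound for $i-1$ shows that the top $r_i$ singular values of $(\hat P_{i-1}\mathcal W)^{\langle i\rangle}$ are at least $\underline\sigma/2$. Let $\hat Q_i$ project onto their right singular vectors. Since $\mathcal W(I-Q_i^*)=\mathcal D(I-Q_i^*)$, we have $\|\hat Q_i(I-Q_i^*)\|_{\rm op}\le x$. The projections $\hat Q_i$ and $Q_i^*$ have equal rank, and $\hat E_i\mathcal W\hat Q_i=0$. Hence
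$$(1-x^2)\|\hat E_i\mathcal T^*\|^2\le\|\hat E_i\mathcal T^*\hat Q_i\|^2\le\|\hat E_i\mathcal D\|^2 .$$
The orthogonal decomposition $\hat P_i\mathcal W-\mathcal T^*=\hat P_i\mathcal D-\sum_{j\le i}\hat E_j\mathcal T^*$ completes the induction. ∎

**Lemma 9.** *(i) A decomposition satisfying (2) exists.*

*(ii) Let $\|\mathcal W-\mathcal T^*\|\le\underline\sigma/4$, and take any left orthogonal decomposition of $\mathcal T'=\mathsf{SVD}^{\sf tt}_{\boldsymbol r}(\mathcal W)$. Put $K_m=1$ and, for $i<m$,*
$$Y_i=\mathbb E[A_{i+1}'^\top\mathcal W\mid x_{i+1},\dots,x_m],\qquad K_i=(\mathbb EY_iY_i^\top)^{-1}Y_i .$$
*Then $\mathbb EY_iY_i^\top\succeq\underline\sigma^2I/4$ and $U_i'(x)=\mathbb E[\mathcal WA_i'^\top K_i^\top\mid x_i=x]$.*

**Proof.** (i) For $i<m$ we have $\|(I-P_i)A_{i+1}^*\|\le\epsilon/\underline\sigma$. So the orthonormal basis $A_{i+1}$ can be chosen within $C\epsilon$ of $A_{i+1}^*$. With $A_{m+1}=\mathcal T$, the other bounds follow from
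$$U_i=\mathbb E[A_i^\top A_{i+1}\mid x_i],\qquad B_i=\mathbb E[A_{i+1}^\top\mathcal T\mid x_{i+1},\dots,x_m]\quad(i<m\text{ in the second formula}).$$

(ii) Let $N$ be the $i$-th separation of $\mathcal W$ contracted with $A_i'$. In orthonormal coordinates, the columns of $U_i'$ span the top $r_i$-dimensional eigenspace of $NN^\top$, and $Y_i=U_i'^\top N$. Hence $NY_i^\top=U_i'\,Y_iY_i^\top$, which is the stated formula. The eigenvalue bound was shown in the proof of Lemma 1(ii). For $i=m$ the formula is the definition of TTSVD. ∎

### B.3 Lemmas for Rank-One Iterates

Let $\mathcal T^*$ be all ones and $\mathcal T=u_1\otimes\cdots\otimes u_m\ne0$. Write $u_v=u_i(x)$ for $v=(i,x)$, and $\pi_v(\omega)=\prod_{v'\in\omega\setminus v}u_{v'}$. Define
$$g_v=\frac1k\sum_{\omega\in\Omega_v}\pi_v(\omega)^2,\qquad h_v=\frac1k\sum_{\omega\in\Omega_v}\pi_v(\omega),\qquad G_v=g_vu_v-h_v,$$
$$N_i=\|u_i\|^2,\qquad \eta_i=\frac{\eta}{\prod_{l\ne i}N_l},\qquad \gamma=-\frac{\eta}{n\|\mathcal T\|^2}\sum_{\omega\in\Omega}\big(\mathcal T(\omega)^2-\mathcal T(\omega)\big).$$
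Finally, put $\varsigma=\max_i(\|u_i-1\|+\|G_i\|)$.

**Lemma 10.** *In both cases below, an untrimmed step gives $\mathcal T'=u_1'\otimes\cdots\otimes u_m'$, where $u_i'$ is a nonzero multiple of $G_i+\lambda_iu_i$ for some $\lambda_i\ge-2/\eta_i$.*

*(i) If $\varsigma\le c$, one can take $u_i'=(1+O(\varsigma))\big(u_i-(\eta+O(\varsigma))G_i\big)$, with scalar error terms.*

*(ii) If $\gamma<-1$, then $\|\mathcal T'\|\ge|1+\gamma|\,\|\mathcal T\|$.*

**Proof.** Put $\xi_i=-(\eta_iG_i+\gamma u_i)/(1+\gamma)$, which is orthogonal to $u_i$. By (3),
$$\mathcal W=(1+\gamma)\Big(\mathcal T+\sum_iu_1\otimes\cdots\otimes\xi_i\otimes\cdots\otimes u_m\Big).$$
To compute the TTSVD, rescale so that all $N_i=1$. We show that after $i-1$ steps the remaining tensor is
$$c_i\Big(\bigotimes_{l\ge i}u_l+\chi_i\sum_{j\ge i}u_i\otimes\cdots\otimes\xi_j\otimes\cdots\otimes u_m\Big),\qquad c_1=1+\gamma,\quad\chi_1=1 .$$

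Let $p=\chi_i\|\xi_i\|$ and $\bar p^2=\chi_i^2\sum_{j>i}\|\xi_j\|^2$. If $p=0$, the step returns $u_i$ and changes nothing. Otherwise, in the basis $u_i,\ \xi_i/\|\xi_i\|$, the next Gram matrix is proportional to
$$\begin{pmatrix}1+\bar p^2&p\\p&p^2\end{pmatrix}.$$
Its top eigenvalue is simple and equals $p^2+1/\vartheta$ for some $\vartheta\in[(1+\bar p^2)^{-1},1]$. The eigenvector is $u_i+\vartheta\chi_i\xi_i$. Contracting with the normalized eigenvector gives
$$c_{i+1}=c_i\,\frac{1+\vartheta p^2}{\sqrt{1+\vartheta^2p^2}},\qquad \chi_{i+1}=\frac{\chi_i}{1+\vartheta p^2}.$$

Thus $|c_i|$ is nondecreasing, which gives the norm bound in (ii). Each $u_i'$ is a multiple of $u_i+\vartheta_i\xi_i$ with $\vartheta_i\in(0,1]$. It is therefore a multiple of $G_i+\lambda_iu_i$ with
$$\lambda_i=-\frac{1+(1-\vartheta_i)\gamma}{\vartheta_i\eta_i}.$$
If $\gamma<-1$, then $\lambda_i\ge-1/\eta_i$. If $\varsigma\le c$, then $N_i-1$, $\gamma$ and $\|\xi_i\|$ are $O(\varsigma)$. So the $\vartheta_i$ and all normalizing factors are $1+O(\varsigma)$, which proves (i). ∎

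For $v$ in mode $i$, put
$$\rho_v=|u_v/u_{o_i}|,\qquad b_i=|u_{o_i}|\,k^{-1/(2m-2)},\qquad R=\tfrac14k^{-1/(2m-2)},\qquad \zeta=\frac{8\sqrt{2k}}{|\mathcal T(\omega^\circ)|}.$$
The roots are *dominant* if $\rho_v\le R$ for every non-root $v$, that is, if $|u_v|\le b_i/4$. Note that $\zeta\le R$ whenever $\prod_ib_i\ge32\sqrt2$.

**Lemma 11.** *Assume $\mathcal E$ and property 1 of Lemma 6, and let the roots be dominant. Then*
$$\prod_{l\ne i}b_l^2\le g_{o_i}\le3\prod_{l\ne i}b_l^2 .$$
*Suppose also that $\zeta\le R$ and that $u_i'$ is a nonzero multiple of $G_i+\lambda_iu_i$ with $\lambda_i\ge-g_{o_i}/8$. Then $\rho_v'\le\max(\rho_v,\zeta)$ for all $v$ in mode $i$.*

**Proof.** Let $P=\prod_{l\ne i}b_l^2$, and let $v$ be in mode $i$. Samples with no root other than $v$ contribute at most $2kR^{2m-2}P\le P/8$ to $g_v$. Hence $g:=g_{o_i}$ lies in $[\mu P,(\mu+\frac18)P]$. For a non-root $v$,
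$$g_v\le\big(R^{2m-4}+\tfrac18\big)P\le\tfrac58\mu P\le\tfrac58g .$$

By the Cauchy–Schwarz inequality, every $v$ in mode $i$ has $|h_v|\le\sqrt{2g}\le g|u_{o_i}|\zeta/8$. Put $\lambda=\lambda_i/g\ge-1/8$. For a non-root $v$ we have $|g_v/g+\lambda|\le\frac58+\lambda$, and so
$$\rho_v'\le\frac{(\frac58+\lambda)\rho_v+\zeta/8}{1+\lambda-\zeta/8}\le\frac{\frac34+\lambda}{\frac78+\lambda}\,\max(\rho_v,\zeta)\le\max(\rho_v,\zeta).\qquad∎$$
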